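# A SHORT PROOF OF THE TALMAN–YAMAMOTO THEOREM FOR STATIONARY POINT PROBLEMS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simplicial algorithm of Talman and Yamamoto follows the zeros of a piecewise linear map $H$, built from a function on a polytope, a starting point and a triangulation adapted to that point. Their main theorem assumes that the starting point is not stationary and that $0$ is a regular value of $H$. It asserts that the component of the zero set through the start is a path ending at a stationary point of the piecewise linear approximation of the function. We give a short self-contained proof, for any polytope and any position of the starting point. An explicit map places the $(n+1)$-dimensional domain of $H$ inside $R^{n+1}$, where the required incidence properties follow because a hyperplane has two sides. The theory of primal-dual pairs of subdivided manifolds and the enumeration of boundary cells are not needed.

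**Key words:** stationary point, variational inequality, simplicial algorithm, nearest point map, gauge

## 1. INTRODUCTION

Simplicial variable dimension algorithms move from a freely chosen starting point to an approximate solution through simplices whose dimension may rise and fall. To prove convergence one has to show that the trajectory does not branch and cannot stop before a solution is reached, in particular where the dimension changes. General frameworks for this purpose were given by Kojima and Yamamoto [5] and by Freund [4]. Van der Laan and Talman [7] described the trajectories as paths of stationary points on an expanding set.

Talman and Yamamoto [11] constructed such an algorithm for an $n$-dimensional convex polytope $C\subset R^n$ and a continuous function $f:C\to R^n$. The problem is to find a *stationary point* of $f$, that is, a point $x\in C$ with

$$f(x)\cdot x\ \ge\ f(x)\cdot z\quad\text{for all } z\in C. \tag{1.1}$$

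Their algorithm follows the zeros of a piecewise linear (pl) map on a complex $\mathcal M$ of $(n+1)$-dimensional cells in $R^n\times R^n$. Its convergence, for a nonstationary start and under a regularity assumption, is their main result [11, Theorem 3.3]. The proof sets up a primal-dual pair of subdivided manifolds and applies three theorems of [5] on the product, its boundary and its refinements. It then sorts the boundary cells into three classes and invokes the path theorem of Eaves [2].

In this paper we prove the same theorem from elementary convexity. Put the starting point at the origin and let $g(x)$ be the least $t\ge0$ with $x\in tC$. We show that

$$\Phi(x,y)=(x+y,\ g(x)) \tag{1.2}$$

maps the cells of $\mathcal M$ into $R^{n+1}$ without overlap. A facet then has room for only one cell on each side, so the path cannot branch. Away from the start, nonstationary points are mapped into the interior of the image, so the path cannot stop at one of them.

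Several ingredients are classical. The coordinate $x+y$ for a point and a normal vector is due to Minty [9]. For a fixed polyhedron it gives the normal manifold of Robinson [10], on which Cao and Ferris [1] follow paths for affine problems. The closest precursors in spirit concern earlier variable dimension algorithms: the interpretation with an artificial level by van der Laan and Talman [6], and the model based on retractions by Yamamoto [12]. We have not been able to consult the full texts of these two papers, and we claim no priority for adding a level or for retracting onto an expanding set. Our last step is the path argument of Lemke and Howson [8] in the form given by Eaves [2], which we prove in full. The contribution here is the use of (1.2) to replace the whole combinatorial analysis of $\mathcal M$.

Section 2 contains the definitions and the two textbook facts that we use. Section 3 proves the theorem. Section 4 relates the proof to the algorithm and compares it with the original one.

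## 2. PRELIMINARIES

Faces are nonempty, and a polyhedron counts as a face of itself. For $y\in R^n$ and a face $F$ of $C$ put

$$h(y)=\max\{y\cdot z\mid z\in C\},\qquad F^*=\{y\mid y\cdot z=h(y)\text{ for all }z\in F\}.$$

We use the following standard facts; see [13, Lectures 2 and 7] and [3, Theorem 1.5.5].

(2.1) The faces of $C$ are the sets of maximizers of linear functions on $C$. The normal cone $F^*$ is a polyhedral cone of dimension $n-\dim F$, and any two of these cones meet in a common face.

(2.2) If $K\subset R^n$ is nonempty, closed and convex, every $p\in R^n$ has a unique nearest point $r_K(p)$ in $K$, and $r_K$ is continuous. A point $x\in K$ equals $r_K(x+y)$ if and only if $y\cdot x\ge y\cdot z$ for all $z\in K$.

We now recall the objects of [11]. Fix any starting point $v\in C$. For a face $F$ with $v\notin F$, let $vF$ be the convex hull of $v$ and $F$; its dimension is $\dim F+1$. Let $T$ be a finite triangulation of $C$ that restricts to a triangulation of every such $vF$. We regard $T$ as containing all faces of its simplices. Let $\bar f$ be the function that agrees with $f$ at the vertices of $T$ and is affine on each simplex. Define

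$$\mathcal M=\{\sigma\times F^*\mid v\notin F,\ \ \sigma\in T,\ \ \sigma\subset vF,\ \ \dim\sigma=\dim F+1\}.$$

We call the members of $\mathcal M$ *cells*. By (2.1) they are polyhedra of dimension $n+1$. Two cells are disjoint or meet in a common face, because this holds in each factor. Their union is

$$|\mathcal M|=\bigcup_{v\notin F} vF\times F^*.$$

The *boundary* $|\partial\mathcal M|$ is the union of those facets of cells that lie in only one cell.

The map $H:|\mathcal M|\to R^n$ given by

$$H(x,y)=y-\bar f(x)$$

is affine on each cell. We call $0$ a *regular value* of $H$ if $\dim H(B)=n$ whenever $B$ is a face of a cell and $B$ meets $H^{-1}(0)$.

## 3. THE PATH TO A STATIONARY POINT

After a translation we may assume that $v=0$. Then $h\ge0$ and $vF=\{tz\mid z\in F,\ 0\le t\le1\}$. For $t\ge0$ and $x\in tC$, fact (2.2) reads

$$x=r_{tC}(x+y)\quad\Longleftrightarrow\quad y\cdot x=t\,h(y). \tag{3.1}$$

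Let $g(x)=\min\{t\ge0\mid x\in tC\}$ for $x\in C$, define $\Phi$ by (1.2), and put

$$N=\Phi(|\mathcal M|)\subset R^n\times[0,1].$$

**Lemma 3.1.** The map $\Phi$ is linear on each cell and injective on $|\mathcal M|$. If $(x,y)\in|\mathcal M|$, $x\ne0$ and $y\cdot x<h(y)$, then $\Phi(x,y)$ is an interior point of $N$.

*Proof.* Let $F$ be a face with $0\notin F$. By (2.1) and scaling there is a vector $a$ with $a\cdot z=1$ on $F$ and $a\cdot z\le1$ on $C$. Take $(x,y)\in vF\times F^*$ and write $x=tz$ with $z\in F$. If $x\in sC$ with $s\ge 0$, then $t=a\cdot x\le s$. Hence

$$g(x)=t=a\cdot x,\qquad y\cdot x=t\,h(y). \tag{3.2}$$

The first equation shows that $\Phi$ is linear on $vF\times F^*$. By the second and (3.1), $x=r_{tC}(x+y)$. So $\Phi(x,y)=(x+y,t)$ determines $x$, and therefore also $y$.

For $t>0$ the point $r_{tC}(p)=t\,r_C(p/t)$ depends continuously on $(p,t)$. Thus the set

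$$U=\{(p,t)\mid 0<t<1,\ \ h(p-r_{tC}(p))>0\}$$

is open. Given $(p,t)\in U$, put $x=r_{tC}(p)$ and $y=p-x$. The face $F=\{z\in C\mid y\cdot z=h(y)\}$ contains $x/t$ by (3.1), and it omits $0$ because $h(y)>0$. So $(x,y)\in vF\times F^*$, and $\Phi(x,y)=(p,t)$ by (3.2). This shows that $U\subset N$.

Finally, let $(x,y)$ be as in the statement and put $t=g(x)$. Then $t>0$, and $(1-t)h(y)=h(y)-y\cdot x>0$. Hence $t<1$ and $h(y)>0$, which means that $\Phi(x,y)\in U$. □

**Corollary 3.2.** Let $q=(x,y)$ be a relative interior point of a facet $B$ of a cell. Then $q$ lies in one or two cells. It lies in one if $x=0$, and in two if $x\ne0$ and $y\cdot x<h(y)$.

*Proof.* By Lemma 3.1 the images of the cells are full-dimensional polyhedra in $R^{n+1}$ with disjoint interiors. Since cells meet in common faces, each cell containing $q$ has $B$ as a facet. Near $\Phi(q)$ its image therefore coincides with one of the two closed half-spaces bounded by the hyperplane through $\Phi(B)$, and different cells give different half-spaces. The images of the finitely many other cells are closed and miss $\Phi(q)$. So $q$ lies in two cells if $\Phi(q)$ is interior to $N$, and in one otherwise.

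If $x=0$, the last coordinate of $\Phi(q)$ is zero, so $\Phi(q)$ is not interior to $N$. The remaining assertion follows from Lemma 3.1. □

We can now prove the main theorem of [11].

**Theorem 3.3** (Talman and Yamamoto). Let $v\in C$ be a point that is not stationary for $f$. Then $(v,f(v))\in H^{-1}(0)\cap|\partial\mathcal M|$. If moreover $0$ is a regular value of $H$, the connected component $S$ of $(v,f(v))$ in $H^{-1}(0)$ is a path, consisting of finitely many segments and homeomorphic to $[0,1]$. One end of $S$ is $(v,f(v))$. The other is a point $(x,\bar f(x))\in|\partial\mathcal M|$ with $x\in C$ and

$$\bar f(x)\cdot x\ \ge\ \bar f(x)\cdot z\quad\text{for all }z\in C.$$

*Proof.* We keep $v=0$ and write $q_0=(0,f(0))$. Choose a vertex $u$ of $C$ with $f(0)\in\{u\}^*$. Since $0$ is not stationary, $u\ne0$. The triangulated segment $[0,u]$ has an edge $\sigma$ with vertex $0$, so $\bar f(0)=f(0)$. The point $q_0$ lies in the facet $\{0\}\times\{u\}^*$ of the cell $\sigma\times\{u\}^*$, and by Corollary 3.2 this facet lies in no other cell. This proves the first assertion.

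Now let $0$ be a regular value and put $Z=H^{-1}(0)$. The set $Z$ is bounded, being part of the graph of $\bar f$. Let $D$ be a cell that meets $Z$. The affine extension of $H|_D$ to the affine hull of $D$ has rank $n$, so its zeros form a line $L$, and $Z\cap D=L\cap D$ is a compact interval.

An endpoint of this interval lies on the relative boundary of $D$. By regularity it lies in no face of dimension less than $n$, so it is a relative interior point of a facet $B$. Since $\dim H(B)=n$, the map $H$ is injective on $B$. Hence $L$ is transversal to $B$ and enters the relative interior of $D$. It follows that $Z\cap D$ is a segment with two distinct endpoints. Its other points lie in the relative interior of $D$, and so in no other cell.

Thus $Z$ is a finite graph, with these segments as edges and their endpoints as nodes. The degree of a node is the number of cells containing it. By Corollary 3.2 every degree is one or two, and $q_0$, which lies on a facet, is a node of degree one. Its component $S$ is therefore a path with a second end $(x,\bar f(x))\ne q_0$, and in particular $x\ne0$. This end lies in only one cell. So it belongs to $|\partial\mathcal M|$, and Corollary 3.2 gives $\bar f(x)\cdot x=h(\bar f(x))$. □

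## 4. REMARKS

The description of the path in [11, Section 6] can be read off from (3.2). At a point $(x,\bar f(x))$ of $S$, that identity says that $x$ is stationary for $\bar f$ on $tC$, where $t=g(x)$ and $v=0$. It also gives

$$\max_{z\in C}\ \bar f(x)\cdot(z-x)=(1-t)\,h(\bar f(x)). \tag{4.1}$$

The two factors correspond to the two stopping cases in [11, Section 4]. The first vanishes when the expanding set has become all of $C$. The second vanishes when the face on which $\bar f(x)$ is maximized contains $v$, which includes the case $\bar f(x)=0$.

The table shows what takes the place of each step of the original proof.

| Step in [11] | Here |
|---|---|
| Axioms for primal-dual pairs, and construction of the dual operator | Not needed |
| Manifold and refinement theorems (Theorems 2.2 and 2.3, quoted from [5]) | Injectivity of $\Phi$ |
| Boundary formula and classification of boundary cells (Theorem 2.2, Lemma 3.1, Corollary 3.2) | The open set $U\subset N$ |
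| Path theorem (Theorem 2.1, quoted from [2]) | The finite case, proved within Theorem 3.3 |

A convergence proof can also be organized around the pivot steps, as they are described for simple polytopes in [11, Section 4]. One must then list the facets of $vF$ and of $F^*$ and treat replacement steps, increases of dimension, decreases of dimension and each stopping case separately. In Section 3 the three kinds of step are the same event, the crossing of a hyperplane in $R^{n+1}$. The polytope need not be simple, and it makes no difference whether $v$ is an interior point, a boundary point or a vertex.
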